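# The Price of the Approximation Ratio in Online Linear Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear optimization over a set that is available only through a factor-$\alpha$ approximation oracle. The known efficient reductions pay for the approximation twice. They compete with $\alpha$ times the best loss, and their average $\alpha$-regret, $O(\alpha RF/\sqrt T)$, is itself proportional to $\alpha$. Here $T$ is the number of rounds, and $R,F$ bound the norms of actions and losses. With exponentially many oracle calls the second factor of $\alpha$ disappears.

We prove that efficient algorithms cannot avoid it. Every algorithm making $Q$ calls has $\alpha$-regret $\Omega(\alpha RF/\sqrt T)$ once $T=\tilde\Omega(\alpha^2)$, already in dimension $\tilde O(\alpha^2)\log(2QT)$. If injective one-way functions exist, the same regret bound holds for all polynomial-time learners, on an explicit problem with a public polynomial-time $\alpha$-approximation algorithm. For sets of $0/1$ vectors the answer is different: we give an efficient algorithm with $\alpha$-regret $O(\sqrt\alpha RF/\sqrt T)$, and show that $\sqrt\alpha$ is optimal.

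## 1 Introduction

In *online linear optimization* [15], a learner repeatedly picks a point of a fixed set $\mathcal K\subset\mathbb R^d_+$ and then pays its inner product with an adversarial loss vector. For many sets of interest, minimizing even one linear function is NP-hard, but a solution within a factor $\alpha\ge1$ of the optimum can be found efficiently. Performance is then measured by the *$\alpha$-regret*: the learner's average loss minus $\alpha$ times that of the best fixed point.

Kakade, Kalai and Ligett [14] showed that an approximation oracle suffices for vanishing $\alpha$-regret. Garber [6] reduced the number of oracle calls substantially, and Hazan, Hu, Li and Li [11] reached the rate $T^{-1/2}$ with a number of calls per round logarithmic in $T$. If actions have norm at most $R$ and losses have norm at most $F$, the best guarantee in these works is

$$\mathbb E[\alpha\text{-regret}]=O\big(\alpha RF/\sqrt T\big).\tag{1}$$

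The dependence on $T$ in (1) is optimal. This paper is about the factor $\alpha$, which matters whenever the approximation ratio grows with the instance, as it does for Set Cover.

The factor arises because the algorithms compete with the scaled set $\alpha\mathcal K$, whose radius is $\alpha R$. It may look like an artifact of this approach. The oracle's possible answers have norm at most $R$, and the best of them is already $\alpha$-optimal. A learner that could collect enough of them would have $\alpha$-regret $O(RF/\sqrt T)$ for every $\alpha$ (Lemma 1). We know of no earlier lower bound that grows with $\alpha$.

Our main result is that the factor is a real cost of efficiency. For $T=\tilde\Omega(\alpha^2)$, improving (1) by more than a universal constant requires a number of calls exponential in $d/\tilde O(\alpha^2)$ (Theorem 1). This is nearly the whole range of $T$ in which (1) is nontrivial. In high dimension the bound holds even when the best action has zero loss, so comparing against a larger multiple of the optimum does not help.

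Assuming injective one-way functions, the lower bound also holds outside the oracle model, for polynomial-time learners that see the instance and the code of the approximation algorithm (Theorem 3).

We also identify two cases in which (1) can be improved, and determine by how much. For $\mathcal K\subseteq\{0,1\}^d$, the optimal dimension-free factor is $\sqrt\alpha$ (Theorems 2 and 4). In dimension $d<\alpha^2$, the optimal factor for general sets is $\sqrt d$, up to logarithms (Theorems 1 and 5). Table 1 summarizes the results.

| Feasible sets | Oracle calls | Previous bound [14, 6, 11] | Upper bound | Lower bound |
|---|---|---|---|---|
| general | exponential | $\alpha$ | $1$ (Lem. 1) | |
| general, high dimension | polynomial | $\alpha$ | $\alpha$ | $\alpha$ (Thm. 1, 3) |
| $0/1$, high dimension | polynomial | $\alpha$ | $\sqrt\alpha$ (Thm. 4) | $\sqrt\alpha$ (Thm. 2, 3) |
| general, $d<\alpha^2$ | polynomial | $\alpha$ | $\tilde O(\sqrt d)$ (Thm. 5) | $\tilde\Omega(\sqrt d)$ (Thm. 1) |

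*Table 1: the coefficient of $RF/\sqrt T$ in the expected $\alpha$-regret, up to universal constants. The theorems give the exact parameter ranges.*

Technically, the hard set is a chain of *stages*. The oracle reveals a point of a later stage only when the query is correlated with a hidden *key*. For all other queries, the slack $\alpha$ lets it answer from an early stage. The adversary discloses the keys in order, and so makes the learner play a fresh prediction game at every stage. The best action takes part in all of these games, but with weight only $1/\alpha$ in each. About $\alpha^2$ games therefore fit in its norm budget, which multiplies the regret by $\alpha$.

The main difficulty is to make old stages useless. If they were orthogonal, a mixture of old solutions would have small norm, and no bounded loss could hurt it. We let the stages overlap along a binary tree, with block sizes chosen so that no logarithmic factor is lost. To remove the oracle, we take the keys to be codewords. A public algorithm can then recover a key by list decoding whenever the approximation guarantee requires it.

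### 1.1 Additional related work

Hazan and Koren [12] proved runtime lower bounds for experts problems with an exact optimization oracle, where no linear structure is available. Recent lower bounds for projection-free learning [1, 18, 20] concern exact linear oracles and small call budgets, and those gaps close once polynomially many calls are allowed. Garber and Massalha [7] extend the approximation setting to Blackwell approachability, with rates that again grow with the ratio.

Several of our ingredients have precedents. Chains that can be uncovered only one link at a time are classical in oracle complexity [16]. Blum [2] used one-way sequences to show hardness of mistake-bound learning; see also [5]. The dyadic decomposition of prefixes is the one used in private counting [3, 4]. Recovering a committed codeword from correlated data is the idea of fuzzy commitment [13], and the code we need is a simple extractor code [19]. Our algorithms build on the infeasible projections of [14, 6, 11] and the continuous multiplicative weights method of [11].

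### 1.2 Organization of the paper

Section 2 defines the model and records two basic tools. Section 3 constructs the hard set, its oracle and the losses. Section 4 derives the lower bounds, and Section 5 gives the matching algorithms.

## 2 Preliminaries

### 2.1 Online linear optimization with approximation oracles

We consider losses, so $\alpha\ge1$. Let $\mathcal K\subset\mathbb R^d_+$ be compact, with $\|x\|\le R$ for all $x\in\mathcal K$, where the norm is Euclidean. An *$\alpha$-approximation oracle* is a map $\mathcal O:\mathbb R^d_+\to\mathcal K$ such that

$$c\cdot\mathcal O(c)\le\alpha\min_{x\in\mathcal K}c\cdot x\qquad\text{for all }c\in\mathbb R^d_+.$$

The losses $f_1,\dots,f_T\in\mathbb R^d_+$ have norm at most $F$ and are fixed in advance. In round $t$ the learner plays $x_t\in\mathcal K$ and then sees $f_t$. We write

$$\mathrm{OPT}=\min_{x\in\mathcal K}\sum_{t=1}^Tf_t\cdot x,\qquad \alpha\text{-regret}=\frac1T\Big(\sum_{t=1}^Tf_t\cdot x_t-\alpha\,\mathrm{OPT}\Big).$$

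A *black-box learner with $Q$ calls* is a randomized procedure that knows $d,T,\alpha,R,F$, calls the oracle at most $Q$ times in total, and plays feasible points with probability one. Its computation is unrestricted, and it may play points that the oracle never returned.

### 2.2 Additional notation

We write $[m]=\{1,\dots,m\}$, and $\log$ denotes the base-two logarithm. For a set $A$ of coordinates, $\mathbf 1_A$ is its indicator vector and $c(A)=c\cdot\mathbf 1_A$. The all-ones vector is $\mathbf 1$. Vector inequalities and the positive part $(\cdot)_+$ are coordinatewise.

### 2.3 Basic algorithmic tools

The first observation shows that only efficiency can force the regret to grow with $\alpha$.

**Lemma 1 (Exhaustive search).** *There is a learner with $(5\alpha\sqrt T)^d$ calls and expected $\alpha$-regret at most $3RF/\sqrt T$.*

*Proof.* Let $\epsilon=1/((\alpha+1)\sqrt T)$. Query an $\epsilon$-net of the nonnegative unit vectors, of size at most $(1+2/\epsilon)^d\le(5\alpha\sqrt T)^d$. If $u$ is such a unit vector and $c$ is the nearest net point, then for every $x\in\mathcal K$,

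$$u\cdot\mathcal O(c)\le\alpha\,c\cdot x+\epsilon R\le\alpha\,u\cdot x+R/\sqrt T.$$

Taking $u$ parallel to $\sum_tf_t$ shows that some answer has total loss at most $\alpha\,\mathrm{OPT}+RF\sqrt T$.

Now run online gradient descent [21] on the convex hull of the answers, and play random answers whose means are its iterates. The hull has diameter at most $2R$, so this adds at most $2RF\sqrt T$ to the expected total loss. ∎

The second tool is the cutting-plane argument behind the decomposition procedures of [6, 11], stated in the form we need.

**Lemma 2 (Decomposition).** *Fix $G\ge\epsilon>0$. There is a procedure that adaptively announces $O(d^2\ln(2dG/\epsilon))$ vectors $w_i\in\mathbb R^d_+$ and has the following property. If each $w_i$ receives a reply $v_i\in[-G,G]^d$ with $w_i\cdot v_i\le0$, then it outputs a distribution $(a_i)$ with $\sum_ia_iv_i\le\epsilon\mathbf 1$.*

*Proof.* Run the Ellipsoid method for $N$ steps, starting from the ball with center $\mathbf 1$ and radius $\sqrt d$, which contains $[0,2]^d$. If the current center has a negative coordinate, keep the half in which that coordinate is larger. Otherwise announce the center as $w_i$. If $v_i=0$, output the point mass on $i$. If not, keep the half $\{w:w\cdot v_i\ge w_i\cdot v_i\}$. At the end, look for $(a_i)$ by linear programming.

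Suppose no such distribution exists. By the minimax theorem, some probability vector $w^*$ has $w^*\cdot v_i>\epsilon$ for all $i$. Every point $w$ of the cube $w^*+[0,\epsilon/(dG)]^d\subseteq[0,2]^d$ then satisfies $w\cdot v_i>0\ge w_i\cdot v_i$. So this cube survives all the cuts.

Each step multiplies the volume by at most $e^{-1/(2d+2)}$ [8]. Hence $(\epsilon/(dG))^d\le(2\sqrt d)^de^{-N/(2d+2)}$, which fails for $N>2d(d+1)\ln(2d^{3/2}G/\epsilon)$. ∎

## 3 A Feasible Set with Locked Stages

### 3.1 The set

Fix integers $k\ge1$ and $m=2^h\le T$, with $h\ge0$. The construction has two variants, which differ in a row length $g$ and a weight $\theta$.

- In the *weighted variant*, $g=4$ and $\theta=8/\alpha$.
- In the *binary variant*, which requires $\alpha\ge8$, we let $\theta=1$ and let $g$ be the largest power of two not exceeding $\alpha/2$. Here we also take $m$ to be the largest power of two not exceeding $T$.

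In both variants we put $n=gk$, and we have

$$g\ge4,\qquad\alpha\theta\ge2g.\tag{2}$$

For $0\le\ell\le h$, the *intervals of level $\ell$* are the sets $\{(i-1)2^\ell+1,\dots,i2^\ell\}\subseteq[m]$. There are fewer than $2m$ intervals in all. An interval $I$ of level $\ell$ has multiplicity

$$r_I=r_\ell=\min\{(\ell+1)^2,\ h+1\}.$$

Since $1/r_\ell\le(\ell+1)^{-2}+(h+1)^{-1}$ and $\sum_{\ell\ge0}(\ell+1)^22^{-\ell}=12$,

$$\sum_{\ell=0}^hr_\ell\le(h+1)^2,\qquad\sum_{\ell=0}^h\frac1{r_\ell}\le3,\qquad\sum_Ir_I\le12m.\tag{3}$$

Each interval $I$ owns a separate *block* $B_I$ of $nr_I$ coordinates, arranged in $kr_I$ rows of length $g$. A *half* of $B_I$ is any subset of size $nr_I/2$. A *transversal* is a subset with exactly one coordinate in each row. Each block has one distinguished transversal $A_I$, called its *key*. The keys will be chosen in Section 4.

The weighted variant has two further coordinates for each $i\in[m]$. We call them the $i$th *pair*, and denote their unit vectors by $\mathbf e_{i,1},\mathbf e_{i,2}$.

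For $j\in[m+1]$, *stage $j$* is the set $\mathcal K_j$ of vectors whose restriction to each block $B_I$ is

$$\begin{cases}\theta\,\mathbf 1_{A_I}&\text{if }\max I<j,\\ \mathbf 1_H\ \text{ for some half }H\text{ of }B_I&\text{if }j\in I,\\ 0&\text{if }\min I>j.\end{cases}$$

In the weighted variant, a point of $\mathcal K_j$ is also zero on the pairs $i>j$. On each pair $i\le j$ it has exactly one nonzero entry, in either position. This entry is $\sqrt n$ if $i=j$, and $\sqrt n/\alpha$ if $i<j$.

The feasible set is $\mathcal K=\mathcal K_1\cup\dots\cup\mathcal K_{m+1}$.

**Lemma 3 (Size).** *The weighted variant has at most $50km$ coordinates, and its points have norm at most*

$$R_0=14\sqrt n\,\max\{h+1,\sqrt m/\alpha\}.$$

*The binary variant has at most $6\alpha km$ coordinates, and its points are $0/1$ vectors of norm at most*

$$R_0=7\sqrt n\,\max\{h+1,\sqrt{m/\alpha}\}.$$

*Proof.* By (3), the blocks have at most $12gkm$ coordinates, and the pairs add $2m$. This gives both dimension bounds.

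A feasible point uses a half on at most one block per level. Its squared norm on the blocks is therefore at most $n(h+1)^2/2+12\theta^2km$.

In the weighted variant, $12\theta^2km=192nm/\alpha^2$, and the pairs add at most $n+nm/\alpha^2$. The total is at most $n\big(\tfrac32(h+1)^2+193m/\alpha^2\big)\le R_0^2$.

In the binary variant, $g>\alpha/4$, so $12\theta^2km\le48nm/\alpha$. The total is again at most $R_0^2$. ∎

### 3.2 The oracle

Given $c\in\mathbb R^d_+$, let $H_I(c)$ be the half of $B_I$ holding the smallest entries of $c$, and let $U_I(c)=B_I\setminus H_I(c)$. All ties are broken by index. We say that $c$ *opens* $I$ if

$$c(H_I(c))>\alpha\theta\,c(A_I).$$

In words, the cheapest half costs more than $\alpha$ times the weighted key.

Let $x^j(c)$ be the point of $\mathcal K_j$ that uses $H_I(c)$ for every $I\ni j$, and the cheaper position in every pair $i\le j$. It minimizes $c$ over $\mathcal K_j$, and it depends only on $c$ and the keys with $\max I<j$. Define

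$$J(c)=1+\max\{\max I:\ c\text{ opens }I\},\tag{4}$$

where the maximum of the empty set is $0$. The oracle $\mathcal O(c)$ returns the cheapest of $x^1(c),\dots,x^{J(c)}(c)$.

**Lemma 4 (Validity).** *For every choice of keys, $\mathcal O$ is an $\alpha$-approximation oracle for $\mathcal K$.*

*Proof.* Write $J=J(c)$ and let $x\in\mathcal K_j$. If $j\le J$, then $c\cdot\mathcal O(c)\le c\cdot x$. Suppose $j>J$. We show that $x^J(c)$ costs at most $\alpha$ times as much as $x$ on every block and every pair. For a block $B_I$ there are four cases.

- If $\max I<J$, the two points agree.
- If $\min I>J$, then $x^J(c)$ is zero.
- If $I$ contains both $J$ and $j$, both points use halves, and $x^J(c)$ uses the cheapest one.
- If $I$ contains $J$ but not $j$, then $x$ equals $\theta\mathbf 1_{A_I}$. Since $\max I\ge J$, the interval is not opened, so $c(H_I(c))\le\alpha\theta\,c(A_I)$.

On pairs $i<J$, the two points have equal weights and $x^J(c)$ uses the cheaper position. On pair $J$, it uses the cheaper position with $\alpha$ times the weight of $x$. On later pairs it is zero.

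Summing gives $c\cdot\mathcal O(c)\le c\cdot x^J(c)\le\alpha\,c\cdot x$. ∎

**Lemma 5 (Opening a block).** *If $c$ opens $I$, then $|A_I\cap U_I(c)|<kr_I/4$. In particular, if $c$ is fixed and $A_I$ is a uniformly random transversal, then $c$ opens $I$ with probability at most $e^{-k/8}$.*

*Proof.* Let $\mu$ be the smallest entry of $c$ on $U_I(c)$. If $|A_I\cap U_I(c)|\ge kr_I/4$, then (2) gives

$$\alpha\theta\,c(A_I)\ge2g\cdot\mu kr_I/4=\mu nr_I/2\ge c(H_I(c)),$$

so $I$ is not opened.

For a random transversal, $|A_I\cap U_I(c)|$ is a sum of $kr_I$ independent indicators, and its mean is $|U_I(c)|/g=kr_I/2$. By Hoeffding's inequality, it falls below $kr_I/4$ with probability at most $e^{-kr_I/8}$. ∎

### 3.3 The losses

For $j\in[m]$, the binary expansion of $j$ partitions $[j]$ into a family $\mathcal D_j$ of intervals of distinct levels. Set $u_0=0$ and

$$u_j=\sum_{I\in\mathcal D_j}\frac1{r_I}\mathbf 1_{B_I\setminus A_I}.$$

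This vector penalizes the first $j$ stages and no others:

$$\|u_j\|^2\le3n,\qquad u_j\cdot x\ge\frac n4\ \ (x\in\mathcal K_i,\ i\le j),\qquad u_j\cdot x=0\ \ (x\in\mathcal K_i,\ i>j).\tag{5}$$

Indeed, $\|u_j\|^2\le\sum_{I\in\mathcal D_j}n/r_I\le3n$ by (3). If $i\le j$, then $i$ lies in some $I\in\mathcal D_j$, and $x$ uses a half of $B_I$. At least $nr_I/2-nr_I/g\ge nr_I/4$ coordinates of that half lie outside $A_I$. If $i>j$, then $x$ vanishes on $B_I\setminus A_I$ for every $I\in\mathcal D_j$.

Let $L=\lfloor T/m\rfloor$. The first $mL$ rounds form $m$ consecutive *phases* of length $L$, and any remaining rounds have zero loss. In the binary variant $L=1$. For a round $t$ in phase $j$, put

$$f_t=\begin{cases}u_{j-1}+\tfrac12\sqrt n\,\mathbf e_{j,\xi_t}&\text{(weighted variant)},\\ u_j&\text{(binary variant)}.\end{cases}$$

The $\xi_t\in\{1,2\}$ are fair coins, independent of each other and of everything else. All losses have norm at most $F_0=2\sqrt n$. In both variants, the losses seen before a play of phase $j$ involve only keys with $\max I<j$.

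A play in phase $j$ is called *premature* if it lies in $\mathcal K_i$ for some $i>j$. The next lemma reduces all our lower bounds to showing that premature plays are rare.

**Lemma 6 (Regret without premature plays).** *Fix a distribution on keys and a learner. Suppose that the probability of any premature play is at most $1/(16T)$. Then, in the weighted variant,*

$$\mathbb E[\alpha\text{-regret}]\ge\frac{R_0F_0}{320\sqrt T}\min\Big\{\alpha,\frac{\sqrt m}{\log(2m)}\Big\},$$

*and in the binary variant,*

$$\mathbb E[\alpha\text{-regret}]\ge\frac{R_0F_0}{120}\min\Big\{\sqrt{\frac\alpha T},\frac1{\log(2T)}\Big\}.$$

*In either variant, if $L=1$ then $\mathrm{OPT}=0$ always.*

*Proof.* Let $\delta=1/(16T)$. Consider the weighted variant and a round $t$ of phase $j$. If $x_t$ belongs to a stage before $j$, it loses at least $n/4$ by (5). If $x_t\in\mathcal K_j$, it loses $n/2$ with conditional probability $1/2$, because $\xi_t$ is a fresh coin. Hence

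$$\mathbb E\sum_tf_t\cdot x_t\ge\frac n4\,mL\,(1-\delta).$$

Let $S_j$ be the number of ones minus the number of twos among the coins of phase $j$. Take the point of $\mathcal K_{m+1}$ that uses the less frequently hit position of each pair. By (5) it loses nothing on the blocks, so

$$\alpha\,\mathrm{OPT}\le\frac n2\sum_{j=1}^m\frac{L-|S_j|}2.$$

The right-hand side is zero if $L=1$.

We have $\mathbb ES_j^2=L$ and $\mathbb ES_j^4\le3L^2$, so Hölder's inequality gives $\mathbb E|S_j|\ge\sqrt{L/3}$. Using $\delta mL\le1/16$ and $L\ge T/(2m)$,

$$T\,\mathbb E[\alpha\text{-regret}]\ge\frac n4\Big(m\sqrt{L/3}-\frac1{16}\Big)\ge\frac n8\,m\sqrt L\ge\frac{n\sqrt{mT}}{8\sqrt2}.$$

The first bound follows from $R_0F_0=28n\max\{\log(2m),\sqrt m/\alpha\}$ and $28\cdot8\sqrt2<320$.

In the binary variant, (5) shows that the point of $\mathcal K_{m+1}$ has zero loss, and that each non-premature play in the first $m$ rounds loses at least $n/4$. Since $m>T/2$, the expected $\alpha$-regret is at least $(1-\delta)n/8\ge15n/128$. The second bound follows from $R_0F_0\le14n\max\{\log(2T),\sqrt{T/\alpha}\}$. ∎

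## 4 Lower Bounds for Black-Box and Polynomial-Time Learners

### 4.1 Black-box learners

Given $T,Q\ge1$, we set

$$k=\lceil8\ln(48QT^2)\rceil.\tag{6}$$

**Lemma 7.** *Let the keys be independent, uniformly random transversals. A black-box learner with $Q$ calls makes a premature play with probability at most $1/(16T)$.*

*Proof.* Condition on the learner's randomness and on the coins. Assign each oracle call to the round of the next play.

We compare the real game with a simulated one. In the simulation, calls in phase $j$ are answered as by $\mathcal O$, except that the maximum in (4) is restricted to intervals with $\max I<j$. The simulation ends after phase $m$. It ends earlier if the learner attempts call $Q+1$ or its next action is undefined. Everything in the simulation up to the last play of phase $j$ is determined by the keys with $\max I<j$.

Say that the simulation *fails* if, in some phase $j$, one of the following happens:

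- (a) a query opens an interval $I$ with $\max I\ge j$;
- (b) a play equals $\theta\mathbf 1_{A_{\{j\}}}$ on the block $B_{\{j\}}$.

Fix $i\le Q$ and an interval $I$. The keys other than $A_I$ determine whether the $i$th call occurs in a phase $j\le\max I$, and if so, they determine its query. By Lemma 5 and a union bound, (a) has probability at most $2mQe^{-k/8}$.

Likewise, a play of phase $j$ is independent of $A_{\{j\}}$, so (b) has probability at most $Tg^{-k}$. The total failure probability is at most $3TQe^{-k/8}\le1/(16T)$.

If (a) does not occur, every simulated answer is the true answer, so the two games coincide by induction on the calls. If (b) does not occur either, then no play is premature, because every point of a stage after $j$ equals $\theta\mathbf 1_{A_{\{j\}}}$ on $B_{\{j\}}$. ∎

**Theorem 1 (Main Theorem).** *Fix $\alpha\ge1$, $R,F>0$, integers $T,Q\ge1$, and a power of two $m\le T$. Let $d\ge50km$, with $k$ as in (6). For every black-box learner with $Q$ calls there are a finite set $\mathcal K\subset\mathbb R^d_+$, an $\alpha$-approximation oracle and a loss sequence, obeying the norm bounds $R$ and $F$, on which*

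$$\mathbb E[\alpha\text{-regret}]\ge\frac{RF}{320\sqrt T}\min\Big\{\alpha,\frac{\sqrt m}{\log(2m)}\Big\}.\tag{7}$$

*If $m>T/2$, this instance has $\mathrm{OPT}=0$.*

*In particular, there is a universal constant $C$ such that, whenever $T\ge C\alpha^2\log^2(2\alpha)$ and $d\ge C\alpha^2\log^2(2\alpha)\log(2QT)$, some instance has*

$$\mathbb E[\alpha\text{-regret}]\ge\frac{\alpha RF}{320\sqrt T}.$$

*Proof.* Take the weighted variant with random keys. By Lemma 3, it can be padded with zero coordinates to dimension $d$. Scale the set and the oracle's answers by $R/R_0$, and the losses by $F/F_0$. Lemmas 6 and 7 give (7) on average over the keys and coins, and hence for some fixed choice of them.

For the last claim, take the least power of two with $\sqrt m\ge\alpha\log(2m)$. It is $O(\alpha^2\log^2(2\alpha))$. ∎

**Theorem 2 (Binary sets).** *Fix $\alpha\ge8$, $F>0$ and integers $T,Q\ge1$. Let $d\ge6\alpha kT$, with $k$ as in (6). There is a radius $R=R(\alpha,T,Q)$ such that every black-box learner with $Q$ calls has an instance with $\mathcal K\subseteq\{0,1\}^d$, norm bounds $R$ and $F$, and $\mathrm{OPT}=0$, on which*

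$$\mathbb E[\alpha\text{-regret}]\ge\frac{RF}{120}\min\Big\{\sqrt{\frac\alpha T},\frac1{\log(2T)}\Big\}.\tag{8}$$

*In particular, the bound is $\sqrt\alpha RF/(120\sqrt T)$ when $T\ge\alpha\log^2(2T)$.*

*Proof.* Take the binary variant with random keys and $R=R_0$. Pad it to dimension $d$ and scale only the losses. Apply Lemmas 6 and 7, and fix the keys by averaging. ∎

### 4.2 Polynomial-time learners

The oracle above knows secrets. One might hope that the lower bound disappears when the approximation algorithm is an ordinary program that the learner can inspect. We show that it does not, by encoding the keys so that any query that opens a block also reveals its key.

We use the following theorem of Guruswami and Sudan [10]. Given $N$ distinct points of $\mathbb F_q^2$, whose first coordinates may repeat, and an integer $b\ge1$, one can list all polynomials of degree at most $b$ that pass through more than $\sqrt{bN}$ of them. This takes deterministic time polynomial in $N$, $b$ and $q$.

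Fix a message length $b$. Let $q$ be the least power of four with $q\ge2^{12}gb$, and now take $k=q^3$. Since $g$ divides $q$, there is a map $\pi:\mathbb F_q\to[g]$ whose fibers all have the same size.

Identify a message in $\{0,1\}^b$ with the polynomial $P$ over $\mathbb F_q$ that has these bits as coefficients. Index the $kr$ rows of a block of multiplicity $r$ by $(z,a,a',\rho)\in\mathbb F_q^3\times[r]$. The transversal $\mathrm{Enc}_r(P)$ selects position $\pi(aP(z)+a')$ in row $(z,a,a',\rho)$.

**Lemma 8 (Decoding from a half).** *Given a half $U$ of the block, one can compute a list containing every message $P$ with $|\mathrm{Enc}_r(P)\cap U|<kr/4$. One can also recover $P$ from $\mathrm{Enc}_r(P)$. Both take deterministic time polynomial in $q$ and $r$.*

*Proof.* Let $\omega=(a,a',\rho)$ be uniformly random. The variables $X_v=\pi(av+a')$, for $v\in\mathbb F_q$, are pairwise independent and uniform on $[g]$. In particular, distinct values of $v$ give distinct functions of $\omega$. So each value $P(z)$ can be read from $\mathrm{Enc}_r(P)$, and interpolation recovers $P$.

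For the first claim, fix $z$ and let $i\in[g]$ be uniform and independent of $\omega$. Let $\chi(\omega,i)$ indicate whether position $i$ of row $(z,\omega)$ lies in $U$. Define

$$\mu_z=\mathbb E\,\chi(\omega,i),\qquad p_z(v)=\mathbb E\,\chi(\omega,X_v),\qquad\psi_v=g\cdot\mathbf 1[X_v=i]-1.$$

By pairwise independence, the functions $\psi_v$ are orthogonal, each with second moment $g-1$. Also $\mathbb E[\chi\psi_v]=p_z(v)-\mu_z$. Bessel's inequality gives $\sum_v(p_z(v)-\mu_z)^2\le g$. Therefore the set

$$V_z=\{v:\ p_z(v)<\mu_z-1/8\}$$

has at most $64g$ elements.

Suppose that $|\mathrm{Enc}_r(P)\cap U|<kr/4$. Averaged over $z$, the quantity $\mu_z$ equals $1/2$, while $p_z(P(z))$ is below $1/4$. Their difference is always at most $1$, and it is at most $1/8$ when $P(z)\notin V_z$. Hence $P(z)\in V_z$ for more than $q/8$ values of $z$.

There are $N\le64gq$ points $(z,v)$ with $v\in V_z$, and $\sqrt{bN}\le q/8$ by the choice of $q$. The Guruswami–Sudan algorithm on these points therefore lists $P$. ∎

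An *injective one-way function* is a polynomial-time computable map $\phi$ with two properties. It is injective on each $\{0,1\}^\lambda$. Every probabilistic polynomial-time algorithm recovers a uniformly random $\kappa\in\{0,1\}^\lambda$ from $(1^\lambda,\phi(\kappa))$ with probability $\lambda^{-\omega(1)}$.

**Theorem 3.** *Assume that injective one-way functions exist. Let $\alpha,T,m$ be polynomially bounded positive integer functions of $\lambda$, computable in time $\mathrm{poly}(\lambda)$, with $m\le T$ a power of two. In time $\mathrm{poly}(\lambda)$ one can sample a description of a finite set $\mathcal K\subset\mathbb Q^d_+$ and a loss sequence, with norm bounds $R,F$ depending only on $\lambda$, such that the following hold.*

1. *Given the description, membership in $\mathcal K$ and an $\alpha$-approximation oracle are computable on rational inputs in deterministic polynomial time.*
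2. *Every probabilistic polynomial-time learner that receives the description and plays feasible points satisfies (7) for all large $\lambda$, where the expectation includes the sampling.*

*For $\alpha\ge8$, the same holds with $\mathcal K\subseteq\{0,1\}^d$, $\mathrm{OPT}=0$ and the bound (8).*

*Proof.* Use the corresponding variant of the construction, with $b=m\lambda$, $k=q^3$, $R=R_0$ and $F=F_0$. The dimension is polynomial in $\lambda$. All entries are rational, because $\sqrt n=2q^{3/2}$ is an integer in the weighted variant.

Draw independent uniform $\kappa_1,\dots,\kappa_m\in\{0,1\}^\lambda$. The description consists of the parameters, in unary, and the values $\phi(\kappa_1),\dots,\phi(\kappa_m)$. Let $P_j$ be the message $\kappa_1\cdots\kappa_j$, padded with zeros to length $b$. The keys are

$$A_I=\mathrm{Enc}_{r_I}(P_{\max I}).$$

By injectivity, the description lets us test whether a given message equals $P_j$. From $P_j$ we can compute all keys with $\max I\le j$.

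We first prove item 1. Given $c$, apply Lemma 8 to $U_I(c)$ for each interval $I$, and test whether $P_{\max I}$ is on the list. If it is not, then $I$ is not opened, by Lemma 5. If it is, we know $A_I$ and can check the opening inequality directly. This determines $J(c)$. If $J(c)>1$, we have also found $P_{J(c)-1}$, and hence all keys needed for $x^1(c),\dots,x^{J(c)}(c)$. So we can compute $\mathcal O(c)$.

To test membership in $\mathcal K_j$ for $j>1$, decode the block $B_{\{j-1\}}$, verify that the result is $P_{j-1}$, recompute the keys, and check the definition of $\mathcal K_j$. Membership in $\mathcal K_1$ involves no keys.

For item 2, suppose the learner makes a premature play with probability $\delta$. We invert $\phi$ as follows. Choose $j\in[m]$ uniformly, put the challenge in the place of $\phi(\kappa_j)$, and sample the other $\kappa_i$. Simulate the game up to the last play of phase $j$. This is possible because the losses revealed until then depend only on the coins and on $\kappa_1,\dots,\kappa_{j-1}$.

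A premature play in phase $j$ displays $A_{\{j\}}$, from which Lemma 8 recovers $\kappa_j$. The inversion thus succeeds with probability at least $\delta/m$. Hence $\delta\le1/(16T)$ for large $\lambda$, and Lemma 6 applies. ∎

## 5 Matching Algorithms

In high dimension, the bound $\Omega(\alpha RF/\sqrt T)$ of Theorem 1 is matched by (1). We now match the factor $\sqrt\alpha$ of Theorem 2, and the dependence of Theorem 1 on the dimension.

### 5.1 Algorithm for binary sets

We use online gradient descent with infeasible projections [14, 6], and move the iterate along nonnegative queries as in [11]. The new feature is that a coordinate is never raised above $1$. At that value it already dominates every feasible point, so it can be dropped from the queries. The iterates then stay in the unit cube, and never have to travel the full distance to $\alpha\mathcal K$.

> **Algorithm 1: Infeasible projection inside the cube**
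>
> **Input:** $y\in[0,1]^d$ and $\epsilon\in(0,1]$.
>
> Run the procedure of Lemma 2 with $G=1$. Handle each announced $w_i$ as follows.
>
> 1. Obtain $c$ from $w_i$ by zeroing the coordinates at which $y$ equals $1$. Set $s\gets\mathcal O(c)$.
> 2. Let $\tau\ge0$ be the least value for which either $c\cdot(y+\tau c)\ge c\cdot s$, or $y+\tau c$ equals $1$ at some coordinate in the support of $c$. Set $y\gets y+\tau c$.
> 3. If $c\cdot y<c\cdot s$, return to step 1. Otherwise set $s_i\gets s$ and reply with $v_i=s_i-y$.
>
> **Output:** the final point $\tilde y=y$, the points $s_i\in\mathcal K$, and the distribution $(a_i)$.

**Lemma 9.** *Let $\mathcal K\subseteq[0,1]^d$. On input $y$, Algorithm 1 makes $O(d^2\ln(2d/\epsilon))$ oracle calls and returns $\tilde y\in[0,1]^d$ such that*

1. *$\|\tilde y-z\|\le\|y-z\|$ for all $z\in\alpha\mathcal K$;*
2. *$\sum_ia_is_i\le\tilde y+\epsilon\mathbf 1$.*

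*Proof.* The iterate never decreases and stays in the cube. Each return to step 1 follows a move that brings a new coordinate to $1$. There are therefore at most $d$ returns in the whole run, which gives the bound on the calls.

Consider a move with $\tau>0$, and let $z\in\alpha\mathcal K$. For $0\le\sigma\le\tau$ we have $c\cdot(y+\sigma c)\le c\cdot s\le c\cdot z$. So the derivative of $\|y+\sigma c-z\|^2$ in $\sigma$ is nonpositive. This proves item 1.

When a reply is sent, $c\cdot(s_i-y)\le0$. The vector $w_i-c$ is nonnegative and is supported where $y$ equals $1$, so also $(w_i-c)\cdot(s_i-y)\le0$. Thus $w_i\cdot v_i\le0$, and Lemma 2 applies. Since the iterate never decreases, $s_i-\tilde y\le v_i$ for every $i$. This proves item 2. ∎

> **Algorithm 2: Online gradient descent inside the cube**
>
> Set $y_1=0$. For $t=1,\dots,T$:
>
> 1. Call Algorithm 1 on $(y_t,\epsilon)$ to obtain $\tilde y_t$, $(s_i)$ and $(a_i)$.
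> 2. Play $s_i$ with probability $a_i$, and observe $f_t$.
> 3. Set $y_{t+1}=(\tilde y_t-\eta f_t)_+$.

**Theorem 4.** *Let $\mathcal K\subseteq\{0,1\}^d$. With $\eta=(R/F)\sqrt{2\alpha/T}$ and $\epsilon=1/(2\sqrt{dT})$, Algorithm 2 makes $O(d^2\ln(2dT))$ oracle calls in each round and satisfies*

$$\mathbb E[\alpha\text{-regret}]\le2RF\sqrt{\alpha/T}.$$

*Proof.* We may assume $R\ge1$, since otherwise $\mathcal K=\{0\}$. Let $x^*$ attain $\mathrm{OPT}$ and put $z=\alpha x^*$. Taking positive parts does not increase the distance to $z\ge0$. With Lemma 9, this gives

$$\|y_{t+1}-z\|^2\le\|y_t-z\|^2-2\eta f_t\cdot(\tilde y_t-z)+\eta^2F^2.$$

We sum over $t$ and keep the final distance, which the usual analysis discards:

$$\sum_tf_t\cdot(\tilde y_t-z)\le\frac{\|z\|^2-\|y_{T+1}-z\|^2}{2\eta}+\frac{\eta F^2T}2\le\frac{z\cdot y_{T+1}}\eta+\frac{\eta F^2T}2.$$

Since $y_{T+1}\le\mathbf 1$ and $x^*$ is a $0/1$ vector, $z\cdot y_{T+1}\le\alpha\|x^*\|^2\le\alpha R^2$. The right-hand side is therefore at most $RF\sqrt{2\alpha T}$.

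By Lemma 9, the expected loss in round $t$ exceeds $f_t\cdot\tilde y_t$ by at most $\epsilon\sqrt dF=F/(2\sqrt T)$. The claim follows from $\sqrt2+1/2<2$. ∎

### 5.2 Algorithm for low dimension

We run the continuous multiplicative weights method of [11] inside the nonnegative orthant. There, the second moment of the loss can be bounded by its mean instead of its range. This leaves only a logarithmic dependence on $\alpha$. In this subsection we count oracle calls only, and compute means exactly. Set

$$\Lambda=d\ln(1+\alpha\sqrt T),\qquad\rho=\frac R{\sqrt T},\qquad\epsilon=\frac R{\sqrt{dT}},\qquad\eta=\frac{\sqrt{\Lambda/T}}{RF}.$$

> **Algorithm 3: Continuous weights in the orthant**
>
> Set $Y=[0,\alpha R+\rho]^d$. For $t=1,\dots,T$:
>
> 1. Let $y$ be the mean of the density on $Y$ proportional to $\exp(-\eta\sum_{\tau<t}f_\tau\cdot z)$.
> 2. Run the procedure of Lemma 2 with $G=\alpha R+\rho$. For each announced $w_i$, set $s_i=\mathcal O(w_i)$. If $w_i\cdot s_i\le w_i\cdot y$, reply with $s_i-y$. Otherwise make the *cut* $Y\gets Y\cap\{z:w_i\cdot z\ge w_i\cdot y\}$ and return to step 1.
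> 3. Play $s_i$ with probability $a_i$, and observe $f_t$.
>
> If the total number of cuts ever exceeds $7(\Lambda+T)$, play a fixed oracle answer in all remaining rounds.

**Theorem 5.** *For every $\mathcal K$, Algorithm 3 makes $O((T+\Lambda)d^2\ln(2\alpha dT))$ oracle calls in total and satisfies*

$$\mathbb E[\alpha\text{-regret}]\le5RF\sqrt{\frac{d\ln(1+\alpha\sqrt T)}T}.$$

*Proof.* The bound on the calls follows from Lemma 2 and the limit on cuts. If $\alpha\,\mathrm{OPT}\ge RFT$, any plays have nonpositive $\alpha$-regret, so assume otherwise.

Let $W$ be the integral over the current set $Y$ of the current unnormalized density, and let $W_0=(\alpha R+\rho)^d$ be its initial value. Let $x^*$ attain $\mathrm{OPT}$. The cube $\alpha x^*+[0,\rho]^d$ survives every cut, since its points $z$ satisfy $w_i\cdot z\ge w_i\cdot s_i>w_i\cdot y$. Integrating over this cube and using $d\le\Lambda/\ln2$, at all times we have

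$$\ln\frac{W_0}W\le\Lambda+\eta\big(\alpha\,\mathrm{OPT}+\rho\sqrt dFT\big)\le\frac94\Lambda+\eta\alpha\,\mathrm{OPT}.\tag{9}$$

Grünbaum's inequality for log-concave distributions says that a halfspace containing the mean has mass at least $1/e$ [9, Lemma 5.12]. So each cut raises $\ln(W_0/W)$ by more than $0.45$, and a loss update never lowers it. Also, $\eta\alpha\,\mathrm{OPT}\le\sqrt{\Lambda T}\le(\Lambda+T)/2$. By (9), the limit on cuts is never exceeded.

Now consider the loss update of round $t$. Let $X=f_t\cdot z\ge0$, where $z$ is drawn from the density in use when the play is made. The tail $S(a)=\Pr[X\ge a]$ is log-concave, because marginals of log-concave functions are log-concave [17]. As $S(0)=1$, this gives $S(a+a')\le S(a)S(a')$. Integrating over $a,a'\ge0$ yields $\mathbb EX^2\le2(\mathbb EX)^2$.

Put $\ell_t=\min\{\mathbb EX,RF\}$, and scale $X$ down to a variable $X'\le X$ with mean $\ell_t$. The update multiplies $W$ by

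$$\mathbb Ee^{-\eta X}\le\mathbb Ee^{-\eta X'}\le1-\eta\ell_t+\eta^2\ell_t^2\le\exp(-\eta\ell_t+\eta^2R^2F^2).$$

Together with (9), this gives $\sum_t\ell_t\le\alpha\,\mathrm{OPT}+\frac{13}4RF\sqrt{\Lambda T}$.

The expected loss in round $t$ is at most $RF$. By Lemma 2, it is also at most $\mathbb EX+RF/\sqrt T$. It is therefore at most $\ell_t+RF/\sqrt T$. Summing over $t$ and using $\Lambda\ge\ln2$ completes the proof. ∎

**Corollary 1.** *There is a polynomial $p$ such that the following holds for $Q\ge p(d,T,\log(2\alpha))$ and $d\ge50k$, with $k$ as in (6). The best worst-case expected $\alpha$-regret of a black-box learner with $Q$ calls is*

$$RF\cdot\min\Big\{1,\ \frac\alpha{\sqrt T},\ \sqrt{\frac dT}\Big\},$$

*up to factors polylogarithmic in $\alpha$, $T$ and $Q$.*

*Proof.* The upper bound is the best of the trivial bound $RF$, the bound (1) from [6], and Theorem 5. For the lower bound, apply Theorem 1 with the largest power of two $m\le\min\{T,d/(50k)\}$. ∎

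## 6 Open Problems

Theorem 1 leaves room for the factor $\sqrt d$ to fall to roughly $\sqrt{d/\log Q}$ when $Q$ is superpolynomial. We do not know whether an algorithm attains this trade-off. Our hard sets are also built for the purpose, and it remains open whether the factor $\sqrt\alpha$ is necessary for polynomial-time learners on a natural problem such as Weighted Set Cover.

## References

[1] V. Aggarwal. Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254, 2026.

[2] A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM J. Comput.*, 23(5), 1994.

[3] T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM Trans. Inf. Syst. Secur.*, 14(3), 2011.

[4] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. In *STOC*, 2010.

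[5] D. J. Foster, Y. Han, J. Qian, and A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. arXiv:2404.10122, 2024.

[6] D. Garber. Efficient online linear optimization with approximation algorithms. In *NIPS*, 2017. arXiv:1709.03093.

[7] D. Garber and M. Massalha. Blackwell's approachability with approximation algorithms. arXiv:2502.03919, 2025.

[8] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[9] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3), 2007.

[10] V. Guruswami and M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Inf. Theory*, 45(6), 1999.

[11] E. Hazan, W. Hu, Y. Li, and Z. Li. Online improper learning with an approximation oracle. In *NeurIPS*, 2018. arXiv:1804.07837.

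[12] E. Hazan and T. Koren. The computational power of optimization in online learning. In *STOC*, 2016.

[13] A. Juels and M. Wattenberg. A fuzzy commitment scheme. In *ACM CCS*, 1999.

[14] S. M. Kakade, A. T. Kalai, and K. Ligett. Playing games with approximation algorithms. *SIAM J. Comput.*, 39(3), 2009.

[15] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 71(3), 2005.

[16] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.

[18] M. Sinha. Lower bounds for linear-oracle online learning. arXiv:2609.38375, 2026.

[19] A. Ta-Shma and D. Zuckerman. Extractor codes. *IEEE Trans. Inf. Theory*, 50(12), 2004.

[20] J. Weibel, P. Gaillard, W. Koolen, and A. Taylor. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845, 2026.

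[21] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
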